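\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\LARGE\textsf{A theorem of the alternative with discrete multipliers for an arbitrary number of inequalities}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract.} The Gordan-type theorem of Ruiz Gal\'an certifies the inconsistency of a pointwise bounded, infsup-convex system by a finitely additive probability on its index set. Working on the domain of the supremum, with no boundedness assumption, we obtain a multiplier with an additional density property. We then determine when a series, a finite sum, or a sum of at most $n$ of the given functions can take its place. In each case our condition is necessary and sufficient for the conclusion to hold for all subsystems, both for bare index sets and for compact ones. Applications concern optimal strategies in infinite games and the conjugate of a supremum.}

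{\small
\begin{enumerate}
\item Introduction
\item Gordan's theorem with discrete multipliers
\item Win--lose games
\item Fenchel conjugate
\end{enumerate}}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 90C46, 90C34, 46A22, 46A55, 91A05.}

\noindent{\small\textbf{Key words:} Gordan's theorem, infsup-convexity, discrete multipliers, extremal measures, infinite games.}

\section{Introduction}

A theorem of Gordan type explains the inconsistency of a system of strict inequalities by exhibiting a nonnegative average of its functions. For finitely many linear \cite{gor} or convex \cite{fgh} functions, the average is a convex combination. M. Ruiz Gal\'an \cite[Theorem 2.3]{rg} treated an arbitrary pointwise bounded family $\{f_\lambda\}_{\lambda\in\Lambda}$ under \textsl{infsup-convexity}, and proved that no weaker convexity will do \cite[Theorem 2.7]{rg}. His multiplier is a positive functional on $\ell^\infty(\Lambda)$, which may give weight zero to every inequality of the system. The same is true of the later version by M. Bachir \cite[Theorem 1]{ba}. This raises the question of when the multiplier can be an actual combination $\sum t_\lambda f_\lambda$.

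Several partial answers are available. For convex sequences, a series suffices once one adjoins the limit function (Bachir and Lyu \cite[Theorem 2]{bl}) or the upper limit (Hantoute, Kruger and L\'opez \cite[Proposition 3.1]{hkl}). If the functions span a finite-dimensional space, an integral of them is a finite combination \cite{ri,wi}. Finitely supported multipliers for convex systems are also studied through the closedness of a dual cone, as in \cite{dgv}. For uniformly bounded families, multipliers with an arbitrarily small error are governed by iterated-limit conditions going back to Pt\'ak, Young and Simons \cite{pt,yo,si}. For $\{0,1\}$-valued families, Holzman \cite{ho} identified the only subgame that obstructs such approximate multipliers.

Our purpose is to give criteria for \textsl{exact} multipliers, with no restriction on cardinality or dimension and no uniform bound. Section~\ref{s2} contains the theorem of the alternative (Theorem~\ref{main}) and the proof that its hypotheses are optimal (Theorem~\ref{opt}). Optimality refers, as in \cite{ho}, to validity for all subsystems, since a single system may have a multiplier merely because one of its functions is nonnegative. To our knowledge these characterizations are new. In Section~\ref{s3} they take Holzman's theorem from values to optimal strategies, and in Section~\ref{s4} they yield a discrete form of the conjugation formula of \cite{rg}.

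Some of the techniques have known sources. Compactifying the index set and restricting to the domain of the supremum are devices from convex analysis \cite{chl,hkl}. Lemma~\ref{lex} is a one-sided variant of the Douglas--Naimark density theorem for extremal measures \cite{do}. The extraction in Lemma~\ref{cover} is modelled on the proof of Eberlein's theorem, and the Cantor set in Theorem~\ref{opt} is built in the manner of Mycielski \cite{my}.

\section{Gordan's theorem with discrete multipliers}\label{s2}

We first recall the result to be improved. Let $\Lambda$ and $X$ be nonempty sets and $f_\lambda:X\to\R$ for $\lambda\in\Lambda$. Write $\Delta_m$ for the probability simplex of $\R^m$, and $\Delta_\Lambda$ for the set of positive linear functionals $L$ on $\ell^\infty(\Lambda)$ with $L(\mathbf 1)=1$. The family is \textsl{infsup-convex} on $Y\subset X$ if
\[
\inf_{x\in Y}\sup_{\lambda\in\Lambda}f_\lambda(x)\le\sup_{\lambda\in\Lambda}\sum_{j=1}^m s_jf_\lambda(x_j)
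\qquad(m\ge1,\ s\in\Delta_m,\ x_1,\dots,x_m\in Y).
\]
Suppose that this holds for $Y=X$ and that each $f(x):=\{f_\lambda(x)\}_{\lambda\in\Lambda}$ is bounded. Then \cite[Theorem 2.3]{rg} says that $\sup_\lambda f_\lambda(x)<0$ has no solution precisely when some $L\in\Delta_\Lambda$ satisfies $L(f(x))\ge0$ for all $x\in X$.

The multipliers we are looking for belong to
\[
\Sigma_\Lambda:=\Big\{t\in[0,\infty)^\Lambda:\ \sum_{\lambda\in\Lambda}t_\lambda=1\Big\}.
\]
Convex and affine combinations will always have finitely many terms. Inequalities and limits of functions are understood pointwise. The following one-sided form of affine independence will control the size of a multiplier.

\begin{definition}
A family $\{h_i\}_{i\in I}$ of real functions is \textsl{free} on $Y$ if the only finitely supported $a\in\R^I$ with
\[
\sum_i a_i=0\quad\hbox{and}\quad\sum_i a_ih_i\ge0\hbox{ on }Y
\]
is $a=0$.
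\end{definition}

A family that is free on $Y$ is free on every larger set, and so are its subfamilies.

\begin{definition}
Given $\eps\ge0$, we consider these conditions on a family of real functions with a common domain.
\begin{enumerate}
\item[$(S_\eps)$] Each sequence $(h_i)$ of members has a convex combination $h$ with $\liminf_i h_i\le h+\eps$.
\item[$(C)$] No uncountable subfamily is free on a countable subset of the domain.
\item[$(F)$] Each free sequence $(h_i)$ of members has an affine combination $h$ with $h\le\limsup_i h_i$.
\end{enumerate}
\end{definition}

All three are preserved when we pass to a subfamily, restrict the domain, or subtract one real function from all members.

We shall repeatedly use the following \textsl{countable reduction}. Let $(h_i)$ be real functions, $h$ an extended real function, and $T$ a set of finitely supported sequences. If each $a\in T$ satisfies $\sum a_ih_i(x)<h(x)$ at some point $x$, then countably many points serve for all $a\in T$. The reason is that the inequality is an open condition on $a\in T\cap\R^m$, and this space is Lindel\"of. The same applies to the reverse strict inequality. In particular, a free sequence is free on a countable set.

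For a compact Hausdorff space $K$, let $P(K)$ be the weak-$*$ compact set of its Radon probabilities. If $u:K\to[-\infty,\infty)$ is upper semicontinuous, then
\begin{equation}\label{usc}
\int u\,d\nu=\inf\Big\{\int\phi\,d\nu:\ \phi\in C(K),\ \phi\ge u\Big\},
\end{equation}
so the integral is upper semicontinuous in $\nu\in P(K)$. As in \cite{rg}, existence will come from the Mazur--Orlicz theorem \cite{mo}: if $S$ is sublinear on a real vector space and $V$ is a nonempty convex subset, there is a linear $L\le S$ with $\inf_VL=\inf_VS$.

\begin{lemma}\label{lex}
Let $K$ be a nonempty compact Hausdorff space and $Y$ a nonempty set. Let $u_x:K\to[-\infty,\infty)$, $x\in Y$, be upper semicontinuous functions, every convex combination of which has a nonnegative maximum. Then some $\mu\in P(K)$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $\int u_x\,d\mu\ge0$ for all $x\in Y$.
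\item[\rm(ii)] If $\nu\in P(K)$ and $\int u_x\,d\nu\ge\int u_x\,d\mu$ for all $x$, then all these are equalities. If moreover $\int e^{u_x}d\nu\ge\int e^{u_x}d\mu$ for all $x$, these are equalities too.
\item[\rm(iii)] The convex cone generated by the $u_x$ and the real constants is dense in $L^1(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the Mazur--Orlicz theorem in $C(K)$, with $S=\max$ and with $V$ the set of continuous majorants of convex combinations of the $u_x$. A linear functional below $S$ is a Radon probability. By \eqref{usc}, the set $M$ of probabilities satisfying (i) is therefore nonempty and compact.

Form a well-ordered list $(w_\alpha)$ containing first all the $u_x$, then all the $e^{u_x}$, and finally all of $C(K)$. Recursively, let $M_\alpha$ be the set of maximizers of $\nu\mapsto\int w_\alpha\,d\nu$ on $M\cap\bigcap_{\beta<\alpha}M_\beta$. These sets are nonempty, compact and decreasing. Take $\mu$ in their intersection. If $\nu\in M$ and $\nu\ne\mu$, there is a first $\alpha$ at which their integrals differ. Then $\nu\in M_\beta$ for all $\beta<\alpha$, and hence
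\begin{equation}\label{first}
\int w_\alpha\,d\nu<\int w_\alpha\,d\mu .
\end{equation}
This proves (ii).

Each $u_x$ is bounded above, so it is integrable by (i). If (iii) fails, separation gives a nonzero $h\in L^\infty(\mu)$ with $|h|\le1$, $\int h\,d\mu=0$ and $\int hu_x\,d\mu\ge0$ for all $x$. Applying (ii) to $(1+h)\mu$, we get $\int hu_x\,d\mu=0$ for all $x$. Thus both $(1+h)\mu$ and $(1-h)\mu$ lie in $M\setminus\{\mu\}$. At the first $\alpha$ with $\int hw_\alpha\,d\mu\ne0$, one of them contradicts \eqref{first}.
\end{proof}

The density property produces free families. For $k\in K$, let $u(k)$ denote the function $x\mapsto u_x(k)$.

\begin{lemma}\label{free}
Let $\mu$ be as in Lemma~\ref{lex}, and put $A:=\{k\in K:\mu(\{k\})>0\}$.
\begin{enumerate}
\item[\rm(i)] The functions $u(k)$, $k\in A$, are real valued and form a free family on $Y$.
\item[\rm(ii)] If $\mu(A)<1$, there is an uncountable $B\subset K$ such that $\{u(k)\}_{k\in B}$ is real valued and free on a countable subset of $Y$.
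\item[\rm(iii)] If $K$ is metrizable, there is a Borel set $B$ with $\mu(B)=1$ such that $\{u(k)\}_{k\in B}$ is real valued and free on a countable subset of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a countable algebra of Borel sets. The indicator of each of its members is the almost everywhere limit of a sequence from the cone. These sequences involve only a countable set $Z\subset Y$. Off a single Borel null set $N$ they all converge to the respective indicators, and all $u_x$ with $x\in Z$ are finite.

Suppose that $k_1,\dots,k_n\notin N$ are pairwise separated by $\mathcal B$, that $\sum a_i=0$, and that $\sum a_iu(k_i)\ge0$ on $Z$. Then $\sum a_i\psi(k_i)\ge0$ for every term $\psi$ of our sequences. Passing to the limit for a member of $\mathcal B$ that contains $k_j$ and no other $k_i$, we obtain $a_j\ge0$. This holds for every $j$, so $a=0$. Consequently, any set of points outside $N$ that are pairwise separated by $\mathcal B$ indexes a family free on $Z$.

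For (i), let $\mathcal B$ be generated by the singletons of the countable set $A$. No point of $A$ lies in $N$, and integrability makes every $u_x$ finite on $A$. For (iii), let $\mathcal B$ be generated by a countable base, and take $B=K\setminus N$.

For (ii), regularity and compactness give, for each $m$, a finite cover of $K$ by open sets $U$ with $\mu(U\setminus A)<1/m$. Let $\mathcal B$ be generated by all these sets. Each class of points not separated by $\mathcal B$ meets $K\setminus A$ in a null set. Since $K\setminus(A\cup N)$ has positive measure, it meets uncountably many classes. Choose one of its points in each of them.
\end{proof}

The last lemma turns a condition on sequences into a statement on all measures.

\begin{lemma}\label{cover}
Let $\{f_\lambda\}_{\lambda\in\Lambda}$ be pointwise bounded above and satisfy $(S_\eps)$ on a nonempty set $Y$. Let $K$ be its closure in the compact space $\prod_{x\in Y}[-\infty,\sup_\lambda f_\lambda(x)]$. For a nonempty finite $J\subset\Lambda$, put
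\[
R_J:=\Big\{(k,t)\in K\times\Sigma_J:\ k\le\sum_{\lambda\in J}t_\lambda f_\lambda+\eps\hbox{ on }Y\Big\},
\]
and let $K_J$ be the projection of $R_J$ to $K$. Then every $\mu\in P(K)$ is carried by the union of countably many of the compact sets $K_J$.
\end{lemma}

\begin{proof}
Choose a countable union of sets $K_J$ of largest measure. If that measure is less than $1$, the normalized restriction $\rho$ of $\mu$ to the complement vanishes on every $K_J$.

Start with any $\lambda_1$. Given $J_n=\{\lambda_1,\dots,\lambda_n\}$, use regularity and normality to find an open set $O_n\subset K$ with
\[
\overline{O_n}\cap K_{J_n}=\emptyset,\qquad\rho(O_n)>1-2^{-n}.
\]
The open set $O_1\cap\dots\cap O_n$ has positive measure, so it contains a member $f_{\lambda_{n+1}}$ of the family.

A cluster point $k\in K$ of $(f_{\lambda_n})$ lies in every $\overline{O_n}$, and hence in no $K_{J_n}$. Thus every convex combination $h$ of this sequence satisfies $h(x)+\eps<k(x)$ at some $x$. By countable reduction, $x$ can always be found in one countable set $Z$. Some subsequence converges to $k$ on $Z$, and it violates $(S_\eps)$.
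\end{proof}

We identify $L\in\Delta_\Lambda$ with a Radon probability $\mu_L$ on the Stone--\v Cech compactification $\beta\Lambda$ of the discrete set $\Lambda$. A function $\Phi:\Lambda\to\R$ that is bounded above extends continuously to $\beta\Lambda$, with values in $[-\infty,\infty)$, and we put
\[
L(\Phi):=\int\Phi\,d\mu_L=\inf_nL(\max\{\Phi,-n\}).
\]
With this notation, our theorem of the alternative reads as follows.

\begin{theorem}\label{main}
Let $\{f_\lambda\}_{\lambda\in\Lambda}$ be a family of real functions on $X$. Suppose that $D:=\{x\in X:\sup_\lambda f_\lambda(x)<\infty\}$ is nonempty and that the family is infsup-convex on $D$. Exactly one of the following is true.
\begin{enumerate}
\item[\rm(a1)] Some $x\in X$ satisfies $\sup_\lambda f_\lambda(x)<0$.
\item[\rm(a2)] Some $L\in\Delta_\Lambda$ satisfies $L(f(x))\ge0$ for all $x\in D$, and the convex cone generated by these $f(x)$ and the real constants is dense in $L^1(\mu_L)$.
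\end{enumerate}
Furthermore, {\rm(a2)} can be replaced by
\begin{enumerate}
\item[\rm(a3)] some $t\in\Sigma_\Lambda$ satisfies $\sum_\lambda t_\lambda f_\lambda\ge0$ on $D$, and $\{f_\lambda\}_{t_\lambda>0}$ is free on $D$,
\end{enumerate}
in either of these cases:
\begin{enumerate}
\item[\rm(I)] the family satisfies $(S_0)$ on $D$;
\item[\rm(II)] $\Lambda$ is compact Hausdorff, each $\lambda\mapsto f_\lambda(x)$ is upper semicontinuous, and $(C)$ holds.
\end{enumerate}
Condition $(F)$ implies $(C)$, and in case {\rm(II)} it allows $t$ to be finitely supported. Finally, if {\rm(a1)} fails and $(S_\eps)$ holds on $D$, then $\sum_\lambda t_\lambda f_\lambda\ge-\eps$ on $D$ for some $t\in\Sigma_\Lambda$.
\end{theorem}

\begin{proof}
A solution of (a1) lies in $D$, and no average exceeds the supremum. So (a1) excludes (a2) and (a3). Suppose now that (a1) fails. Infsup-convexity gives
\begin{equation}\label{mean}
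\sup_{\lambda}\sum_{j=1}^ms_jf_\lambda(x_j)\ge0\qquad(m\ge1,\ s\in\Delta_m,\ x_1,\dots,x_m\in D).
\end{equation}
From here on, the failure of (a1) and the convexity assumption enter only through \eqref{mean}. Lemma~\ref{lex}, applied with $K=\beta\Lambda$, $Y=D$ and $u_x=f(x)$, proves (a2).

\smallskip
\textsl{Families satisfying $(S_\eps)$.} Take $K$ as in Lemma~\ref{cover} with $Y=D$, and let $\mu$ be given by Lemma~\ref{lex} for $u_x(k):=k(x)$. By Lemma~\ref{cover}, $\mu=\sum_m\mu_m$, where $\mu_m$ is a positive measure carried by some $K_{J_m}$. Radon measures lift along continuous surjections of compact Hausdorff spaces, so $\mu_m$ is the projection of a positive Radon measure $\widetilde\mu_m$ on $R_{J_m}$. Extending the elements of $\Sigma_{J_m}$ by zero, define
\[
p_\lambda:=\sum_m\int t_\lambda\,d\widetilde\mu_m(k,t)\qquad(\lambda\in\Lambda).
\]
Then $p\in\Sigma_\Lambda$. For each $x\in D$ the integrands below have a common upper bound, and so
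\[
\sum_\lambda p_\lambda f_\lambda(x)+\eps=\sum_m\int\Big(\sum_\lambda t_\lambda f_\lambda(x)+\eps\Big)d\widetilde\mu_m\ge\int k(x)\,d\mu\ge0.
\]
This is the final assertion of the theorem.

\smallskip
\textsl{Case} (I). Let $\eps=0$ above and put $\nu:=\sum p_\lambda\delta_{f_\lambda}\in P(K)$. We have just seen that $\int u_x\,d\nu\ge\int u_x\,d\mu$. On each $R_{J_m}$ we also have
\[
e^{k(x)}\le\exp\Big(\sum_\lambda t_\lambda f_\lambda(x)\Big)\le\sum_\lambda t_\lambda e^{f_\lambda(x)},
\]
whence $\int e^{u_x}d\nu\ge\int e^{u_x}d\mu$. Equality holds by Lemma~\ref{lex}(ii). Strict convexity then shows, for each fixed $x$ and $\widetilde\mu_m$-almost every $(k,t)$, that $f_\lambda(x)=k(x)$ whenever $t_\lambda>0$. Hence $\mu$ and $\nu$ agree on continuous functions depending on finitely many coordinates, and $\mu=\nu$ by the Stone--Weierstrass theorem. Thus $\mu$ is carried by its atoms, which are members of the family. Choosing one index for each atom and using Lemma~\ref{free}(i), we get (a3).

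\smallskip
\textsl{Case} (II). Now $D=X$. Let $\mu$ be given by Lemma~\ref{lex} for $K=\Lambda$ and $u_x(\lambda)=f_\lambda(x)$. By $(C)$ and Lemma~\ref{free}(ii), it is carried by its atoms. Again Lemma~\ref{free}(i) gives (a3).

\smallskip
\textsl{Families satisfying $(F)$.} Suppose that an uncountable subfamily is free on a countable set $Z$. Since $\R^Z$ is separable and metrizable, one of its members is the limit on $Z$ of a sequence of other, pairwise distinct, members. By $(F)$ it majorizes on $Z$ an affine combination of them, contrary to freeness. So $(F)$ implies $(C)$.

Suppose, under $(F)$, that the measure of case (II) has infinitely many distinct atoms $\lambda_1,\lambda_2,\dots$, and let $\omega\in\Lambda$ be a cluster point of this sequence. If an affine combination satisfies $\sum a_if_{\lambda_i}\le f_\omega$, then
\[
\mu+\eta\Big(\delta_\omega-\sum_i a_i\delta_{\lambda_i}\Big)
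\]
is a probability for small $\eta>0$, and Lemma~\ref{lex}(ii) forces $\sum a_if_{\lambda_i}=f_\omega$. By freeness there is at most one such $a$. After deleting finitely many terms there is none.

Countable reduction now gives a countable $Z\subset X$ on which no affine combination of $(f_{\lambda_i})$ lies below $f_\omega$. Upper semicontinuity at $\omega$ and a diagonal choice give a subsequence whose upper limit is at most $f_\omega$ on $Z$. This subsequence is free and violates $(F)$.
\end{proof}

Under the hypotheses of \cite[Theorem 2.3]{rg} we have $D=X$, so Theorem~\ref{main} contains that result. In general the restriction to $D$ is unavoidable for real linear multipliers. Indeed, consider the convex functions on $[0,\infty)$ given by $f_n(0)=0$ and $f_n(x)=nx-1$ for $x>0$. Here (a1) fails. Yet a real linear functional defined at all $f(x)$, and equal to $1$ at $\mathbf 1$, is negative at $f(x)$ for small $x>0$.

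The lemmas also give information when neither $(S_0)$ nor $(C)$ is assumed. If $\Lambda$ is compact metrizable, the dependence on $\lambda$ is upper semicontinuous and \eqref{mean} holds, Lemma~\ref{free}(iii) provides a Borel multiplier carried by a free subfamily. For a sequence $(f_n)$, we may take $K=\N\cup\{\infty\}$ and $u_x(\infty)=\limsup_nf_n(x)$ for $x\in D$. This produces multipliers of the form found in \cite{bl,hkl}, under infsup-convexity and with free support.

\medskip

We turn to optimality. A \textsl{subsystem} is a triple $(\Gamma,Y,g)$, where $\Gamma\subset\Lambda$ and $Y\subset X$ are nonempty and $g:Y\to\R$ is a right-hand side. We call it \textsl{mean-inconsistent} if
\[
\sup_{\lambda\in\Gamma}\sum_{j=1}^ms_j\big(f_\lambda(x_j)-g(x_j)\big)\ge0\qquad(m\ge1,\ s\in\Delta_m,\ x_1,\dots,x_m\in Y).
\]
When $\{f_\lambda-g\}_{\lambda\in\Gamma}$ is infsup-convex on $Y$, this is just the failure of (a1). In general it is the failure of (a1) for the affine extensions of these functions to the finitely supported probabilities on $Y$. Each counterexample below is thus also a system of affine inequalities on a convex set.

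An \textsl{$\eps$-multiplier} of the subsystem is a $t\in\Sigma_\Gamma$ with $\sum t_\lambda f_\lambda\ge g-\eps$ on $Y$. For $\eps=0$ we call $t$ a \textsl{discrete multiplier}.

\begin{theorem}\label{opt}
Let $\{f_\lambda\}_{\lambda\in\Lambda}$ be a family of real functions, pointwise bounded above on $X$, and let $n\ge1$.

\smallskip\noindent{\rm(A)} Every mean-inconsistent subsystem has
\begin{enumerate}
\item[\rm(A1)] a discrete multiplier if, and only if, $(S_0)$ holds;
\item[\rm(A2)] one with finite support if, and only if, $(S_0)$ holds and no infinite subfamily is free on $X$;
\item[\rm(A3)] one with at most $n$ nonzero weights if, and only if, $(S_0)$ holds and no $n+1$ members are free on $X$.
\end{enumerate}
Moreover, with $\inf\emptyset=\infty$, the infimum of those $\eps$ for which every mean-inconsistent subsystem has an $\eps$-multiplier equals $\inf\{\eps\ge0:(S_\eps)\hbox{ holds}\}$.

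\smallskip\noindent{\rm(B)} Suppose that $\Lambda$ is compact Hausdorff and each $\lambda\mapsto f_\lambda(x)$ is continuous. Every mean-inconsistent subsystem with $\Gamma$ closed has
\begin{enumerate}
\item[\rm(B1)] a discrete multiplier if, and only if, $(C)$ holds;
\item[\rm(B2)] one with finite support if, and only if, $(F)$ holds;
\item[\rm(B3)] one with at most $n$ nonzero weights if, and only if, no $n+1$ members are free on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textsl{Sufficiency.} All the conditions pass to $\{f_\lambda-g\}_{\lambda\in\Gamma}$ on $Y$, and mean-inconsistency is \eqref{mean} for that family. The proof of Theorem~\ref{main} therefore gives (A1), (B1), (B2), and $\eps$-multipliers under $(S_\eps)$. Freeness of the support gives (A2), (A3) and (B3), the condition in (B3) being stronger than $(C)$.

\smallskip
\textsl{Necessity in} (A1), \textsl{and equality of the infima.} Let $(S_\eps)$ fail and let $0<\theta<1$. Both assertions follow once we find a mean-inconsistent subsystem with no $\theta\eps$-multiplier.

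Take a sequence $(f_{\lambda_i})$ violating $(S_\eps)$. By countable reduction it does so on a countable set $Y$, and we may discard the points where its lower limit is $-\infty$. Pass to a subsequence converging on $Y$. Its limit $g$ is real valued and is at least the former lower limit. Put $v_i:=f_{\lambda_i}-g$. Then $v_i\to0$ on $Y$, and no convex combination of the $v_i$ is $\ge-\eps$ on $Y$.

We claim that for each $m$ there is $r(m)>m$ with the following property. If $t\in\Sigma_\N$ vanishes at all $i$ with $m<i<r(m)$, and $\sum t_iv_i\ge-\theta\eps$ on $Y$, then $t_1+\dots+t_m<\theta$. Otherwise, choose a counterexample for each $r>m$, and let $r\to\infty$ along a subsequence on which the first $m$ weights converge. At each $x\in Y$ the remaining terms contribute at most $\sup_{i\ge r}|v_i(x)|\to0$. The limiting weights satisfy
\[
\sigma:=t_1+\dots+t_m\ge\theta,\qquad\sum_{i\le m}t_iv_i\ge-\theta\eps\hbox{ on }Y.
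\]
Division by $\sigma$ gives a convex combination that is $\ge-\eps$, which is impossible.

Let $m_1=1$, $m_{l+1}=r(m_l)$ and $\Gamma=\{\lambda_{m_l}:l\ge1\}$. The subsystem $(\Gamma,Y,g)$ is mean-inconsistent because $v_i\to0$. A $\theta\eps$-multiplier would yield a probability on $\{m_l:l\ge1\}$ giving every initial segment mass less than $\theta$. No such probability exists.

\smallskip
\textsl{Necessity in} (A3) \textsl{and} (B3). Let $\Gamma$ index $n+1$ free members, and let $g$ be their arithmetic mean. The subsystem $(\Gamma,X,g)$ is mean-inconsistent. By freeness, its only discrete multiplier is the uniform one. The necessity of $(S_0)$ in (A2) and (A3) comes from (A1).

\smallskip
\textsl{Necessity in} (A2) \textsl{and} (B2). For (A2), suppose that $h_i=f_{\lambda_i}$, $i\ge1$, is a free sequence. Choose a countable $Y$ on which it is free and put $\Gamma=\{\lambda_i:i\ge1\}$. Let $Q_m\subset\R^Y$ consist of the functions majorized by a convex combination of $h_1,\dots,h_m$.

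For (B2), suppose that the free sequence $h_i=f_{\lambda_i}$ violates $(F)$. Choose a countable $Y$ on which it is free and no affine combination lies below its upper limit. Pass to a subsequence converging on $Y$, to $h_0$ say. Then no affine combination of $h_1,h_2,\dots$ lies below $h_0$ on $Y$. Let $\Gamma$ be the closure of $\{\lambda_i:i\ge1\}$. By continuity, each $f_\lambda$ with $\lambda\in\Gamma$ agrees on $Y$ with some $h_i$, $i\ge0$. In this case define $Q_m$ using $h_0,h_1,\dots,h_m$.

In both cases $Q_m$ is closed, and a right-hand side with a finitely supported multiplier on $\Gamma$ belongs to some $Q_m$. Also,
\begin{equation}\label{out}
p\in\Delta_{m+1},\ p_{m+1}>0\quad\Longrightarrow\quad\sum_{i=1}^{m+1}p_ih_i\notin Q_m .
\end{equation}
Indeed, suppose that this sum is majorized by a convex combination $\sum_{i=0}^mt_ih_i$, with the term $i=0$ absent for (A2). Put $t_{m+1}=0$. If that term is absent or $t_0=0$, freeness is contradicted. If $t_0>0$, the affine combination $t_0^{-1}\sum_{i=1}^{m+1}(p_i-t_i)h_i$ lies below $h_0$, which was excluded.

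Fix a complete compatible metric $d$ on $\R^Y$. Define
\[
g_1=h_1,\qquad g_{m+1}=(1-\eta_m)g_m+\eta_mh_{m+1},\qquad d_m=d(g_{m+1},Q_m),
\]
choosing $\eta_m\in(0,1)$ so small that
\[
d(g_{m+1},g_m)\le2^{-m}\min\{1,d_1,\dots,d_{m-1}\}.
\]
This is possible because each $d_m$ is positive by \eqref{out}. The limit $g$ of $(g_m)$ satisfies $d(g,g_{m+1})\le2^{-m}d_m<d_m$, so it lies in no $Q_m$. Being a pointwise limit of convex combinations of the $h_i$, it makes $(\Gamma,Y,g)$ mean-inconsistent.

\smallskip
\textsl{Necessity in} (B1). Suppose that an uncountable subfamily is free on a countable set $Y$. The set $K=\{f_\lambda|_Y:\lambda\in\Lambda\}\subset\R^Y$ is compact and metrizable. It contains an uncountable free set, and hence a nonempty free set $A$ without isolated points. Let $\mathcal C$ be the convex cone generated by the coordinate functions on $K$ and the real constants.

For finite $A_0\subset A$, the restrictions of $\mathcal C$ fill $\R^{A_0}$. Otherwise this convex cone would lie in a half-space $\{z:a\cdot z\ge0\}$ with $a\ne0$, and $a$ would contradict freeness.

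We construct closed balls $B_\sigma$ of $K$, for $\sigma\in\{0,1\}^m$ and $m\ge1$, with centres $k_\sigma\in A$ and positive radii at most $2^{-m}$. The balls of each level will be disjoint and contained in their predecessors. At level $m$, first choose two distinct points of $A$ in the interior of each preceding ball (in $K$, if $m=1$). Next choose $\psi_\sigma\in\mathcal C$ equal to $-1$ at $k_\sigma$ and to $0$ at the other centres of that level. Finally, take the radii so small that, in addition,
\[
|\psi_\sigma+\mathbf 1_{B_\sigma}|\le2^{-m}\quad\hbox{on }\bigcup_{\tau\in\{0,1\}^m}B_\tau .
\]
The resulting Cantor set $H\subset K$ carries a probability $\rho$ giving mass $2^{-m}$ to each ball of level $m$. Put
\[
\Gamma=\{\lambda\in\Lambda:f_\lambda|_Y\in H\},\qquad g(x)=\int k(x)\,d\rho(k).
\]
Then $\Gamma$ is closed and $(\Gamma,Y,g)$ is mean-inconsistent. A discrete multiplier would induce a purely atomic probability $\nu$ on $H$ with $\int\psi\,d\nu\ge\int\psi\,d\rho$ for all $\psi\in\mathcal C$. Taking $\psi=\psi_\sigma$ gives $\nu(B_\sigma)\le3\cdot2^{-m}$ for all balls of level $m$. So $\nu$ has no atoms, a contradiction.
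\end{proof}

Let us illustrate the conditions. Take $X=\N$, $\Lambda=\N\cup\{\infty\}$ and $f_\infty=0$. The choice $f_i=\mathbf 1_{\{i\}}$ satisfies $(S_0)$ and $(C)$, but not $(F)$. The choice $f_i=-\mathbf 1_{\{i\}}$ satisfies $(F)$, although it fails $(S_0)$ and has an infinite free subfamily.

Free subfamilies can be small even when the span is infinite dimensional. If $\Lambda$ is a compact interval and $\partial_\lambda^nf_\lambda(x)\ge0$ everywhere, divided differences of order $n$ show that no $n+1$ members are free. Hence $n$ inequalities suffice, in agreement with the classical theory of principal representations \cite{ks}.

Finally, iterated limits cannot replace $(S_\eps)$ under the pointwise boundedness of \cite{rg}. For $f_i=-2^i\mathbf 1_{\{i\}}$ on $X=\Lambda=\N$, the two iterated limits along any pair of sequences agree whenever they exist. The system with $g=0$ is mean-inconsistent. But each $t\in\Sigma_\N$ has $t_i\ge2^{-i}$ for some $i$, so there is no $\eps$-multiplier with $\eps<1$.

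\section{Win--lose games}\label{s3}

For $\{0,1\}$-valued families, $(S_0)$ leads to a statement about forbidden subgames. Player I chooses $\lambda\in\Lambda$, player II chooses $x\in X$, and I wins when $f_\lambda(x)=1$. Mixed strategies are the elements of $\Sigma_\Lambda$ and $\Sigma_X$. A \textsl{subgame} restricts both players to nonempty subsets. Let $G_>$, $G_{\ne}$ and $G_=$ be the games in which I chooses $i\in\N$, II chooses $j\in\N$, and I wins when $i>j$, $i\ne j$ and $i=j$, respectively.

Holzman \cite[Theorem 3.1]{ho} proved that all subgames have a value exactly when none is isomorphic to $G_>$. That theorem does not provide optimal strategies (see \cite[Remark 2.5]{ho}). It turns out that each player faces just one further obstruction.

\begin{corollary}
Consider a win--lose game with arbitrary strategy sets.
\begin{enumerate}
\item[\rm(i)] Every subgame has a value and an optimal mixed strategy for player I if, and only if, no subgame is isomorphic to $G_>$ or $G_{\ne}$.
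\item[\rm(ii)] Every subgame has a saddle point in mixed strategies if, and only if, no subgame is isomorphic to $G_>$, $G_{\ne}$ or $G_=$.
\end{enumerate}
\end{corollary}

\begin{proof}
The game $G_>$ has lower value $0$ and upper value $1$. The game $G_{\ne}$ has value $1$, which I cannot guarantee, and $G_=$ has value $0$, which II cannot guarantee. This proves necessity.

For sufficiency in (i), suppose first that a sequence $(f_{\lambda_i})$ violates $(S_0)$. No term majorizes its lower limit, so there are points $x_j$ with $f_{\lambda_j}(x_j)=0$ and $f_{\lambda_i}(x_j)=1$ for all large $i$. Passing to a subsequence of the pairs $(\lambda_j,x_j)$, we may assume the latter for all $i>j$. By Ramsey's theorem we may also assume that $f_{\lambda_i}(x_j)$ is constant for $i<j$. The constant $0$ gives $G_>$, and the constant $1$ gives $G_{\ne}$.

If both games are absent, $(S_0)$ therefore holds. Given a subgame on $\Gamma\times Y$, put
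\[
v:=\inf\Big\{\sup_{\lambda\in\Gamma}\sum_{j=1}^ms_jf_\lambda(x_j):\ m\ge1,\ s\in\Delta_m,\ x_1,\dots,x_m\in Y\Big\}.
\]
The upper value is at most $v$, and $(\Gamma,Y,v)$ is mean-inconsistent. By Theorem~\ref{opt}(A1), player I has a mixed strategy guaranteeing $v$.

For (ii), apply (i) also with the players interchanged. A copy of $G_{\ne}$ in the interchanged game is a copy of $G_=$ in the original one. A copy of $G_>$ becomes the game in which I wins when $i\ge j$, and this contains $G_>$.
\end{proof}

For instance, let $\Lambda$ be any nonempty subset of $\R^N$, let $X$ be any nonempty set of polynomials, and let I win when $x(\lambda)=0$. In a copy of $G_>$ or $G_{\ne}$, the ideals of polynomials vanishing on $\{\lambda_i:i\ge j\}$ would increase strictly with $j$, contrary to Hilbert's basis theorem. So player I always has an optimal strategy. This special case is close to Gignac's description of measures on Noetherian spaces \cite{gi}.

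\section{Fenchel conjugate}\label{s4}

Let $E$ be a real topological vector space with dual $E^*$, and write $h^*(x^*)=\sup_{x\in E}(x^*(x)-h(x))$. In \cite[Corollary 4.1]{rg}, the conjugate of the supremum of a pointwise bounded family is expressed as a minimum over $\Delta_\Lambda$. Theorem~\ref{main} gives conditions under which that minimum can be taken over series, with no lower bound on the family.

\begin{corollary}
Let $\{f_\lambda\}_{\lambda\in\Lambda}$ be real functions on $E$, pointwise bounded above and satisfying {\rm(I)} or {\rm(II)} of Theorem~\ref{main}. If $x^*\in E^*$ and $\{f_\lambda-x^*\}_{\lambda\in\Lambda}$ is infsup-convex on $E$, then
\[
\Big(\sup_{\lambda\in\Lambda}f_\lambda\Big)^*(x^*)=\min_{t\in\Sigma_\Lambda}\Big(\sum_{\lambda\in\Lambda}t_\lambda f_\lambda\Big)^*(x^*).
\]
The minimum is attained at a $t$ whose support indexes a free subfamily.
\end{corollary}

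\begin{proof}
Call the left-hand side $\alpha$. Since $\sum t_\lambda f_\lambda\le\sup_\lambda f_\lambda$, each conjugate on the right is at least $\alpha$. If $\alpha=\infty$, any $t$ supported at one point attains the minimum. Otherwise (a1) fails for the infsup-convex family $\{f_\lambda-x^*+\alpha\}_{\lambda\in\Lambda}$, which still satisfies (I) or (II). By (a3) there is a $t$ with free support such that $x^*-\sum t_\lambda f_\lambda\le\alpha$ on $E$, and it attains the minimum.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ba} M. Bachir, Some new minimax theorems for generalized convexity, arXiv:2406.16290.
\bibitem{bl} M. Bachir, R. Lyu, Alternative theorem for sequences of functions and applications to optimisation, arXiv:2412.05614.
\bibitem{chl} R. Correa, A. Hantoute, M.A. L\'opez, Subdifferential of the supremum via compactification of the index set, Vietnam J. Math. 48 (2020).
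\bibitem{dgv} N. Dinh, M.A. Goberna, M. Volle, Around a Farkas type lemma, arXiv:2305.18749.
\bibitem{do} R.G. Douglas, On extremal measures and subspace density, Michigan Math. J. 11 (1964).
\bibitem{fgh} K. Fan, I. Glicksberg, A.J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957).
\bibitem{gi} W. Gignac, Measures and dynamics on Noetherian spaces, arXiv:1202.0793.
\bibitem{gor} P. Gordan, Ueber die Aufl\"osung linearer Gleichungen mit reellen Coefficienten, Math. Ann. 6 (1873).
\bibitem{hkl} A. Hantoute, A.Y. Kruger, M.A. L\'opez, Strong duality in infinite convex optimization, arXiv:2507.04217.
\bibitem{ho} R. Holzman, The minimax property in infinite two-person win-lose games, Math. Oper. Res. 50 (2025), 2287--2300. Numbering as in arXiv:2310.19314.
\bibitem{ks} S. Karlin, W.J. Studden, \textsl{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
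\bibitem{mo} S. Mazur, W. Orlicz, Sur les espaces m\'etriques lin\'eaires II, Studia Math. 13 (1953).
\bibitem{my} J. Mycielski, Independent sets in topological algebras, Fund. Math. 55 (1964).
\bibitem{pt} V. Pt\'ak, A combinatorial lemma on the existence of convex means and its application to weak compactness, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963.
\bibitem{ri} H. Richter, Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten, Bl. Deutsch. Ges. Versicherungsmath. 3 (1957).
\bibitem{rg} M. Ruiz Gal\'an, A theorem of the alternative with an arbitrary number of inequalities and quadratic programming, arXiv:1610.00888.
\bibitem{si} S. Simons, Maximinimax, minimax, and antiminimax theorems and a result of R.C. James, Pacific J. Math. 40 (1972).
\bibitem{wi} G. Winkler, Extreme points of moment sets, Math. Oper. Res. 13 (1988).
\bibitem{yo} N.J. Young, On Pt\'ak's double-limit theorems, Proc. Edinburgh Math. Soc. 17 (1971).
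\end{thebibliography}

\end{document}
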